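\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}
\newtheorem{defi}[theor]{Definition}
\newtheorem{lemma}[theor]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\kk}{\Bbbk}
\newcommand{\Der}{\mathrm{Der}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\begin{center}
{\Large
Explicit universal sampling sets in symmetric groups}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We construct an explicit set of $n^{1/3}\,t^{O(\log\log t)}$ conjugacy classes of the symmetric group $S_n$ such that every complex linear combination of at most $t$ irreducible characters is determined by its exact values on these classes. The standard argument gives $n^{O(\log t)}$ classes. We also show that $O(n^{1/3})$ classes of involutions, together with the identity, distinguish all irreducible characters. For alternating groups $\exp(\Omega(\sqrt n))$ classes are needed already for $t=1$. The results concern noise free data, and we do not give a fast reconstruction algorithm.
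\end{abstract}

\section{Introduction}

A \emph{universal sampling set} in a finite group is a set of elements on which the values of any linear combination of $t$ irreducible characters determine that combination. The set may depend on $t$, but not on the characters which occur.

For abelian groups small explicit sets of this kind are known. Bailey, Iwen and Spencer \cite{bis} and Iwen \cite{iw} treated Fourier series in one variable. Morotti \cite{mo} constructed sets of size $O(pt^2r^2)$ in $\F_p^r$. For $\F_2^r$, Cheraghchi and Indyk \cite{ci} obtained size $t^{1+\alpha}r^{O(1)}$ for every fixed $\alpha>0$. These constructions use the fact that restriction to a small subgroup sorts the characters into boxes. This tool is missing in a symmetric group, where the restriction of one irreducible character to a small subgroup usually has many constituents.

The problem of constructing universal sampling sets in symmetric groups goes back to Morotti's thesis \cite{th}. The case of a single character has also been studied in its own right. The $n$ classes of cycles distinguish the irreducible characters of $S_n$ (see \cite{wi} and Section 1.2 of \cite{md}). Chow and Paulhus \cite{cp} and Miller \cite{mi} gave algorithms which identify an irreducible character from a small number of its values. For general $t$, a standard leading term argument shows that it is enough to sample at permutations with $O(\log t)$ different cycle lengths (see Section \ref{s8}). This gives $n^{O(\log t)}$ classes, and we are not aware of a better bound in the literature.

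In this paper we show that the exponent of $n$ need not grow with $t$, and that the dependence on $t$ can at the same time be made almost polynomial. Our sets are defined by explicit inequalities on cycle types and have size
\[n^{1/3}\,t^{O(\log\log t)}.\]
So the size is $O(n^{1/3})$ for every fixed $t$, and it is polynomial in $n$ for all $t\leq n^{1/\log\log n}$. For comparison, $S_n$ has $\exp(\Theta(\sqrt n))$ classes.

The proof has three parts. First, two partitions of $n$ are separated by one of the first $O(n^{1/3})$ power sums of their contents. Second, the values of a sparse class function on the shortest permutations in its support are, up to positive factors, the coefficients of a polynomial with few linearly independent derivatives. The derivatives and the coefficients refer to two different coordinate systems, which are related by Lagrange inversion. Third, and this is the main step, the change of coordinates is so far from linear that such a polynomial must contain a monomial from a short fixed list. We prove this by viewing points as polynomials in one variable and moving their critical values one at a time.

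We do not reach a bound which is polynomial in both $n$ and $t$. Also, unlike \cite{mo}, we prove only that reconstruction from exact values is possible. We give no fast algorithm and no error bound for noisy values.

\section{Notation}\label{s2}

Let $n\geq 2$. For a partition $\lambda$ of $n$ let $\chi^\lambda$ be the corresponding irreducible character of $S_n$. A class function $f=\sum_\lambda a_\lambda\chi^\lambda$ with $a_\lambda\in\C$ is \emph{$t$-sparse} if at most $t$ of the $a_\lambda$ are non-zero.

For $\sigma\in S_n$ let $|\sigma|$ be $n$ minus the number of cycles of $\sigma$. This is the least number of transpositions with product $\sigma$. We say that $\sigma$ has \emph{reduced type} $\mu=(\mu_1,\ldots,\mu_l)$ if its non-trivial cycles have lengths $\mu_1+1,\ldots,\mu_l+1$. Then $|\sigma|=|\mu|:=\sum_i\mu_i$. The set of these permutations is denoted by $C_\mu$. It is a conjugacy class if $|\mu|+l\leq n$ and is empty otherwise. We write $m_j(\mu)$ for the number of parts of $\mu$ equal to $j$. Parts are always counted with multiplicity.

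The box in row $i$ and column $j$ of a Young diagram has content $j-i$. Let $p_k(\lambda)$ be the sum of the $k$-th powers of the contents of $\lambda$. Let $Y_i:=\sum_{a<i}(a\;i)\in\C S_n$ be the Jucys--Murphy elements. We extend class functions linearly to $\C S_n$. The following classical fact \cite{ju,mu} is all the representation theory of $S_n$ that we need: the $Y_i$ commute, and
\begin{equation}\label{eJM}
Y_1^k+\ldots+Y_n^k\quad\mbox{acts as the scalar $p_k(\lambda)$ in the representation of $\chi^\lambda$.}
\end{equation}

We will use variables $u_1,u_2,\ldots$, where $u_k$ has \emph{weight} $k$. For a polynomial $\Phi$ in these variables let $\Der(\Phi)$ be the span of $\Phi$ and of its partial derivatives of all orders. If $\Phi\neq0$ this space contains polynomials of all degrees from $0$ to $\deg\Phi$, so
\begin{equation}\label{edeg}
\deg\Phi<\dim\Der(\Phi).
\end{equation}
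We write $[x^j]G$ for the coefficient of $x^j$ in $G$. The symbol $\log$ denotes the logarithm to base $2$.

\section{Sizes of the sets}\label{s3}

The table compares the sizes of sets which determine every function of a given kind. In it $c$ is an absolute constant.

\vspace{6pt}
\noindent
\begin{tabular}{|l|l|l|l|}
\hline
&Group&Functions&Sampling set\\
\hline
Theorem \ref{tmain}&$S_n$&$t$-sparse&$n^{1/3}(2t)^{c\log\log(4t)}$\\
\hline
Theorem \ref{tinv}&$S_n$&$1$-sparse&$72\lceil n^{1/3}\rceil+1$\\
\hline
Leading terms, Section \ref{s8}&$S_n$&$t$-sparse&$2t\,n^{\log(2t)}$\\
\hline
Cycles \cite{md,wi}&$S_n$&irreducible&$n$\\
\hline
\cite{mo}&$\F_p^r$&$t$-sparse&$O(pt^2r^2)$\\
\hline
Lower bound, Section \ref{s7}&$\mathrm{Alt}(n)$&$1$-sparse&$\exp(\Omega(\sqrt n))$\\
\hline
\end{tabular}

\section{Construction of the sampling sets}\label{s4}

The factor $n^{1/3}$ comes from a bound on power sums of contents. Its proof uses polynomials with a peak at one point, in the manner of Borwein, Erd\'elyi and K\'os \cite{bek}.

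\begin{lemma}\label{lpeak}
For every real $s\geq1$ there is a polynomial $q_s$ of degree at most $3\sqrt s$ with $q_s(0)=1$ and $0\leq q_s(u)\leq 1/(1+su)$ for $0\leq u\leq1$.
\end{lemma}

\begin{proof}
Let $N:=\lceil3\sqrt s\rceil$ and $c:=\cos(\pi/N)$. Then $c\geq0$ and $c+1/s\geq1$. Let $\tau$ be the Chebyshev polynomial of degree $N$. Then $\tau(c)=-1$, $|\tau|\leq 1$ on $[-1,1]$ and $b:=\tau(c+1/s)\geq1$. Put
\[q_s(u):=\frac{b-\tau(c-u)}{(b+1)(1+su)}.\]
The numerator vanishes at $u=-1/s$, so this is a polynomial of degree $N-1$ with the required properties.
\end{proof}

\begin{lemma}\label{lcont}
If $\lambda\neq\nu$ are partitions of $n$, then $p_k(\lambda)\neq p_k(\nu)$ for some $k$ with $1\leq k\leq72\lceil n^{1/3}\rceil$.
\end{lemma}

\begin{proof}
Let $r:=\lceil n^{1/3}\rceil$ and assume that there is no such $k$. If the diagonal hooks of $\lambda$ have arm lengths $a_i$ and leg lengths $b_i$, then for every polynomial $P$
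\[\sum_{c\text{ content of }\lambda}\left(P(c+\tfrac12)-P(c-\tfrac12)\right)=\sum_i\left(P(a_i+\tfrac12)-P(-b_i-\tfrac12)\right).\]
Subtract the same identity for $\nu$. We obtain a non-zero function $e:\Z+\frac12\to\{0,\pm1\}$ with $\sum_x|x\,e(x)|\leq2n$ and
\begin{equation}\label{emom}
\sum_xe(x)P(x)=0\qquad\mbox{whenever }\deg P\leq72r+1.
\end{equation}

Let $Z:=\{|x|:e(x)\neq0\}$. At most $2r$ elements of $Z$ exceed $r^2$. If there were no others, the support of $e$ would have at most $4r$ points, and interpolation would contradict \eqref{emom}. So the function
\[g(x):=x/r+|\{x'\in Z:x'>x\}|\]
is at most $3r$ at the largest element of $Z$ below $r^2$. Choose $x_0\in Z$ with $g(x_0)$ minimal, and let $x_1<\ldots<x_s$ be the larger elements of $Z$. Then $x_0\leq3r^2$ and $s\leq3r$. From $g(x_i)\geq g(x_0)$ we get $x_i\geq x_0+ir$. Replacing $e(x)$ by $e(-x)$ if necessary, we may assume $e(x_0)\neq0$.

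With $u:=1-x^2/x_0^2$ define the even polynomial
\[Q(x):=q_{6r^2}(u)^2\prod_{i=1}^s\frac{x_i^2-x^2}{x_i^2-x_0^2}\;q_{3r/i}(u).\]
Its degree in $x^2$ is at most $15r+3r+\sum_{i\leq3r}3\sqrt{3r/i}\leq36r$. Also $Q(x_0)=1$ and $Q(x_i)=0$ for $i\geq1$. Let $x=x_0-d>0$ with $d$ a positive integer. Then $1\geq u\geq d/x_0\geq d/(3r^2)$, and
\[0<\frac{x_i^2-x^2}{x_i^2-x_0^2}\leq1+\frac{d}{ir}\leq1+\frac{3ru}{i}.\]
Hence $|Q(x)|\leq1/(4d^2)$. For $P(x):=(x+x_0)Q(x)/(2x_0)$ we have $P(x_0)=1$, $P(-x_0)=0$ and $|P(x)|+|P(-x)|=|Q(x)|$ for $0<x<x_0$. Since $\sum_{d\geq1}1/(4d^2)<1$, this contradicts \eqref{emom}.
\end{proof}

We now define the sampling sets. The parameters introduced here are kept for the rest of the paper.

\begin{defi}\label{dset}
Let $t\geq2$, $\Lambda:=\lceil\log t\rceil$ and $R:=4\Lambda$. Let $L\geq1$ be minimal with $2^{L-1}\geq\Lambda$. For $1\leq\ell\leq L$ put
\[N_\ell:=2^{\ell-1},\qquad M_\ell:=\lfloor t^{1/N_\ell}\rfloor,\qquad J_\ell:=RM_\ell,\qquad Q_\ell:=R^{L-\ell+2}M_\ell.\]
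Also put $J_0:=\infty$ and $Q_0:=RQ_1$. A partition $\mu$ is \emph{$t$-admissible} if
\begin{enumerate}
\item[(a)] $m_j(\mu)\leq Q_{\ell-1}^4$ whenever $2\leq\ell\leq L$ and $2^{\ell-1}\leq j<2^\ell$,
\item[(b)] $m_j(\mu)\leq Q_L$ whenever $2^L\leq j<J_L$,
\item[(c)] for $1\leq\ell\leq L$, fewer than $N_\ell$ parts of $\mu$ lie in $[J_\ell,J_{\ell-1})$.
\end{enumerate}
Let $\Gamma(n,t)$ be the set of all non-empty classes $C_\mu$ such that $\mu$ is $t$-admissible and $|\mu|\leq72\lceil n^{1/3}\rceil(t-1)$.
\end{defi}

Admissibility puts no restriction on $m_1(\mu)$, the number of $2$-cycles. Directly from the definition we have
\begin{equation}\label{epar}
2N_L=2^L<R,\qquad M_L\leq2,\qquad (M_\ell+1)^{N_\ell}>t,\qquad Q_{\ell-1}\geq RQ_\ell,
\end{equation}
and $J_1\geq\ldots\geq J_L\geq R$.

\begin{theor}\label{tsize}
For $t\geq 2$ we have $|\Gamma(n,t)|\leq72\lceil n^{1/3}\rceil\,t\,(4\Lambda)^{132\Lambda}$. In particular $|\Gamma(n,t)|\leq n^{1/3}t^{c\log\log(2t)}$ for an absolute constant $c$.
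\end{theor}

\begin{proof}
There are at most $72\lceil n^{1/3}\rceil t$ choices for $m_1$, and no part is $\geq J_1$. For $2\leq\ell\leq L$, the parts in $[2^{\ell-1},2^\ell)$ and in $[J_\ell,J_{\ell-1})$ can be chosen in at most $(Q_{\ell-1}^4+1)^{N_\ell}J_{\ell-1}^{N_\ell}\leq Q_{\ell-1}^{6N_\ell}$ ways. Since $M_{\ell-1}^{N_\ell}\leq t^2$,
\begin{align*}
\sum_{\ell=2}^LN_\ell\log Q_{\ell-1}&\leq2L\Lambda+\sum_{\ell=2}^L(L-\ell+3)N_\ell\log R\\
&\leq2L\Lambda+8N_L\log R\leq18\Lambda\log R.
\end{align*}
The parts in $[2^L,J_L)$ can be chosen in at most $(Q_L+1)^{J_L}\leq R^{24\Lambda}$ ways. Multiplying these numbers gives the bound.
\end{proof}

\section{Preliminaries to the reconstruction theorems}\label{s5}

We first attach a polynomial to each sparse class function. Let
\[U(y):=\sum_{k\geq1}u_ky^k,\qquad\psi(y):=\exp U(y)=\sum_{k\geq0}\psi_ky^k.\]
Define $T(x)=x+\sum_{j\geq1}A_jx^{j+1}$ by the equation
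\begin{equation}\label{eT}
T(x)=x\,\psi(T(x)).
\end{equation}
Then $A_j$ is homogeneous of weight $j$, and $A_j-u_j$ is a polynomial in $u_1,\ldots,u_{j-1}$. So $A_1,A_2,\ldots$ is a second system of coordinates: the monomials $A^\mu:=\prod_iA_{\mu_i}$ form a basis of $\C[u_1,u_2,\ldots]$. We write $u=u(A)$ for the inverse change of coordinates, and we set $A_0:=1$.

The next lemma is a generating function form of a result of Murray \cite{mr} and of Matsumoto and Novak \cite{mn}. We include a short proof.

\begin{lemma}\label{ltop}
Let $\sigma\in C_\mu$. The coefficient of $\sigma$ in $\psi(Y_1)\cdots\psi(Y_n)$ equals $A^\mu$ plus terms of weight greater than $|\mu|$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case of $S_1$ being trivial. The coefficient is a sum over all sequences $a_1,\ldots,a_k<n$ for which $\sigma':=\sigma(a_k\;n)\cdots(a_1\;n)$ fixes $n$. The summand is $\psi_k$ times the coefficient of $\sigma'$ in $\psi(Y_1)\cdots\psi(Y_{n-1})$. It has weight at least $k+|\sigma'|\geq|\sigma|$. The last inequality is an equality exactly if each of the $k$ multiplications splits a cycle.

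Suppose that $n$ lies in a cycle of length $j+1$. Multiplication by $(a\;n)$, with $a$ in this cycle, splits off a cycle not containing $n$, and each of the lengths $1,\ldots,j$ occurs for exactly one $a$. So the sequences giving equality correspond to the compositions $j=j_1+\ldots+j_k$. By induction, the cycle of $n$ contributes the factor
\[\sum_k\psi_k\sum_{j_1+\ldots+j_k=j}A_{j_1-1}\cdots A_{j_k-1}=[x^j]\psi(T(x))=A_j,\]
and every other cycle, of length $i+1$ say, contributes the factor $A_i$.
\end{proof}

Passing to lowest terms of exponentials, as in the next proof, is the idea behind the least interpolation space of de Boor and Ron \cite{br}.

\begin{lemma}\label{lphi}
Let $f\neq0$ be $t$-sparse, let $K:=\min\{|\sigma|:f(\sigma)\neq0\}$ and put
\[\Phi_f:=\sum_{|\mu|=K}\Big(\sum_{\sigma\in C_\mu}f(\sigma)\Big)A^\mu.\]
Then $\Phi_f\neq0$, $\dim\Der(\Phi_f)\leq t$ and $K\leq72\lceil n^{1/3}\rceil(t-1)$.
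\end{lemma}

\begin{proof}
The $A^\mu$ are linearly independent, so $\Phi_f\neq0$. Write $f=\sum_{\lambda\in S}a_\lambda\chi^\lambda$ with all $a_\lambda\neq0$, and let $E_\lambda:=\exp\sum_ku_kp_k(\lambda)$. By \eqref{eJM},
\[f(\psi(Y_1)\cdots\psi(Y_n))=\sum_{\lambda\in S}a_\lambda\chi^\lambda(1)E_\lambda.\]
By Lemma \ref{ltop}, the component of lowest weight of this series is $\Phi_f$. The span $V$ of the $E_\lambda$, $\lambda\in S$, is closed under differentiation. Let $V_0$ be the span of the lowest weight components of the non-zero elements of $V$. It is the graded space associated with the filtration of $V$ by weight, so $\dim V_0=\dim V\leq t$. A derivative of a lowest component is either zero or the lowest component of the derivative. Hence $\Der(\Phi_f)\subseteq V_0$.

Fix $\lambda\in S$. For each other $\nu\in S$ choose $k_\nu$ as in Lemma \ref{lcont}. By \eqref{eJM}, $f$ is non-zero on the element
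\[\prod_{\nu\in S\setminus\{\lambda\}}\left(Y_1^{k_\nu}+\ldots+Y_n^{k_\nu}-p_{k_\nu}(\nu)\right).\]
This element involves only permutations with $|\sigma|\leq\sum_\nu k_\nu$.
\end{proof}

\begin{lemma}\label{ljac}
Put $y=T(x)$ and view $x$ as a power series in $y$. Then
\[\sum_{k\geq1}\frac{\partial u_k}{\partial A_j}\,y^k=\frac{1}{j+1}\,\frac{d}{dy}\,x^{j+1}.\]
\end{lemma}

\begin{proof}
By \eqref{eT} we have $U(T(x))=\ln(T(x)/x)$. Differentiating with respect to $x$ gives $1/T-U'(T)=1/(xT')$. Differentiating with respect to $A_j$, at fixed $x$, shows that the left-hand side in the lemma equals $x^{j+1}(1/T-U'(T))=x^j/T'$.
\end{proof}

We next prove two lower bounds for the dimensions of spaces of multilinear forms. Both refer to the following setting. Let $N\geq1$ and $m\geq0$ be integers. Let $\kk$ be the field of rational functions over $\C$ in indeterminates $\gamma_1,\ldots,\gamma_N$ and possibly some further ones. Put $h_a:=1-\gamma_aX$. Let $\xi_1,\ldots,\xi_N$ be $\C$-linear derivations of $\kk(X)$ which map $\kk$ into itself and satisfy
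\begin{equation}\label{exi}
\xi_aX=\frac{X^2}{h_a},\qquad\xi_a\gamma_i=\frac{\gamma_i}{\gamma_a-\gamma_i}\ \ (i\neq a),\qquad\xi_a\gamma_a=m+2-\sum_{i\neq a}\frac{\gamma_i}{\gamma_a-\gamma_i},
\end{equation}
where $1\leq a,i\leq N$. These are flows of Loewner type (compare \cite{gt}): each of them moves one critical value of a polynomial. They do not commute. A \emph{word} is any product of the $\xi_a$, possibly empty, and $\xi^\alpha:=\xi_1^{\alpha_1}\cdots\xi_N^{\alpha_N}$.

Let $\ord_a$ be the order of vanishing at $X=1/\gamma_a$. Fix $J\geq N+1$ and let $\PP_J$ be the $\kk$-span of $X^2,\ldots,X^J$. Let $\mathcal D$ be the $\kk$-span of all images of $\PP_J$ under words. Put $F_a^0:=\PP_J$ and, for $e\geq1$,
\[F_a^e:=\{G\in\mathcal D:\ \ord_aG\geq1-2e,\ \ \ord_iG\geq0\mbox{ for }i\neq a\}.\]

\begin{lemma}\label{lflow}
In this setting the following hold.
\begin{enumerate}
\item[(i)] Each $\xi_a$ annihilates $T_*:=\int_0^XX^mh_1\cdots h_N\,dX$.
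\item[(ii)] For $i\neq a$ we have $\ord_i\xi_aG\geq\ord_iG$. Further $\ord_a\xi_aG\geq\ord_aG-2$, with equality if $\ord_aG\neq0$. If $\ord_aG\geq0$, then $\xi_aG$ has a simple pole at $1/\gamma_a$ if $G'(1/\gamma_a)\neq0$, and no pole there otherwise.
\item[(iii)] For $e\geq1$ the quotient $F_a^e/F_a^{e-1}$ is one-dimensional. The elements of $F_a^e\setminus F_a^{e-1}$ are those with $\ord_a=1-2e$.
\item[(iv)] For each $a$, the union of the $F_a^e$ is $X$-adically dense in $X^2\kk[[X]]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $c_i:=\xi_a\gamma_i$. We have
\begin{equation}\label{esplit}
\xi_aG=\dot G+X^2G'/h_a,
\end{equation}
where the dot means that $\xi_a$ is applied to the coefficients only.

(i) By \eqref{esplit}, $\xi_aT_*$ is a polynomial vanishing at $0$. Its derivative divided by $XT_*'$ is
\[-\sum_i\frac{c_i}{h_i}+\frac{m+2}{h_a}-\sum_{i\neq a}\frac{\gamma_iX}{h_ah_i}.\]
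This is zero, because $\gamma_iX/(h_ah_i)=c_i(1/h_a-1/h_i)$ for $i\neq a$.

(ii) For $i\neq a$, the derivation $\xi_a$ preserves the local ring at $1/\gamma_i$, and $\xi_ah_i=-c_iXh_i/h_a$. This gives the first claim. The others follow from \eqref{esplit}, since $\ord_a\dot G\geq\ord_aG-1$ and $\dot G$ is regular wherever $G$ is.

(iii) By \eqref{esplit}, every element of $\mathcal D$ vanishes to order at least $2$ at $0$, has degree at most $J$ at infinity, and has finite poles only among the $1/\gamma_i$. So the elements without finite poles form $\PP_J$.

We claim that all finite poles have odd order. Let $b:=T_*(1/\gamma_a)$. Over an algebraic closure of $\kk$, the function $\zeta:=\sqrt{T_*-b}$ is a formal local coordinate at $1/\gamma_a$. By (ii), each $\xi_i$ extends continuously to Laurent series in $\zeta$. By (i), for a scalar $g$,
\[\xi_i(g\zeta^r)=\xi_i(g)\zeta^r-\tfrac r2\,g\,\xi_i(b)\,\zeta^{r-2}.\]
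So $\xi_i$ preserves the space of Laurent series with no negative even powers of $\zeta$. This space contains $\PP_J$, and the claim follows. It remains to note that, by (ii), $\xi_a^eX^2$ lies in $F_a^e$ and has order $1-2e$.

(iv) It is enough to show that the matrix $([X^{i+2}]\xi_a^eX^2)_{0\leq i,e\leq E}$ is invertible for every $E$. Its entries lie in the ring generated over $\C$ by $\gamma_1,\ldots,\gamma_N$, $1/\gamma_a$ and the $1/(\gamma_a-\gamma_i)$. Both this ring and its ideal generated by the $\gamma_i$ with $i\neq a$ are stable under $\xi_a$. So we may compute modulo this ideal. There, with $\gamma:=\gamma_a$, we have $\xi_a\gamma=m+2$, and by (i) the series
\[W:=((m+1)T_*)^{1/(m+1)}=X\left(1-\tfrac{m+1}{m+2}\gamma X\right)^{1/(m+1)}\]
satisfies $\xi_aW=0$. All Taylor coefficients of $(1-s)^{-1/(m+1)}$ are positive. Solving for $X$ therefore gives $X^2=\sum_{i\geq0}d_i\gamma^iW^{i+2}$ with all $d_i>0$. Hence
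\[\xi_a^eX^2=(m+2)^e\,e!\,d_eX^{e+2}+O(X^{e+3}),\]
and the matrix becomes triangular with non-zero diagonal.
\end{proof}

A \emph{$d$-form} is a $d$-linear map $B:(X^2\kk[[X]])^d\to\kk$ which depends on only finitely many coefficients of its arguments. We say that a set \emph{kills} $B$ if $B$ vanishes whenever one of its arguments lies in that set. The derivations act on $d$-forms by
\[(\xi B)(G_1,\ldots,G_d):=\xi\big(B(G_1,\ldots,G_d)\big)-\sum_iB(G_1,\ldots,\xi G_i,\ldots,G_d).\]
Iterating this, $(\xi^\alpha B)(G_1,\ldots,G_d)$ is a signed sum of terms in which each letter of $\xi^\alpha$ is applied either to one of the arguments or to the value of $B$. We call this the \emph{Leibniz expansion}.

\begin{lemma}\label{lparts}
Let $M\geq1$ and $J\geq2MN+1$. Let $B$ be a non-zero $N$-form killed by $\PP_J$. Then the forms $\xi^\alpha B$, $\alpha\in\{0,\ldots,M\}^N$, are linearly independent over $\kk$.
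\end{lemma}

\begin{proof}
By Lemma \ref{lflow}(iv), $B$ is non-zero on some product $F_1^{e_1}\times\cdots\times F_N^{e_N}$. Choose $e$ lexicographically minimal. Then all $e_a\geq1$. By minimality and Lemma \ref{lflow}(iii), $B(G_1,\ldots,G_N)\neq0$ whenever $G_a\in F_a^{e_a}\setminus F_a^{e_a-1}$ for all $a$.

For $0\leq b\leq M$ there is $H_{a,b}\in\mathcal D$ with
\[\ord_aH_{a,b}=1-2(e_a-b),\qquad\ord_iH_{a,b}\geq2M\quad(i\neq a).\]
Indeed, if $b\geq e_a$ take $X^2h_a^{1+2(b-e_a)}\prod_{i\neq a}h_i^{2M}\in\PP_J$. If $b<e_a$, take $\xi_a^{e_a-b}X^2$ and subtract an element of $\PP_J$ found by Hermite interpolation.

Let $\alpha,\beta\in\{0,\ldots,M\}^N$ with $\alpha\leq\beta$ lexicographically, and consider the Leibniz expansion of
\[(\xi^\alpha B)(H_{1,\beta_1},\ldots,H_{N,\beta_N}).\]
In a given term let $\alpha_a'\leq\alpha_a$ be the number of letters $\xi_a$ applied to the $a$-th argument. By Lemma \ref{lflow}(ii) this argument then lies in $F_a^{\max(0,\,e_a-\beta_a+\alpha_a')}$. If $\alpha'\neq\beta$, then $e-\beta+\alpha'$ is lexicographically smaller than $e$. So the term vanishes, either by minimality of $e$ or because an argument lies in $\PP_J$. The case $\alpha'=\beta$ occurs only for $\alpha=\beta$, and then for the single term
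\[\pm B(\xi_1^{\beta_1}H_{1,\beta_1},\ldots,\xi_N^{\beta_N}H_{N,\beta_N}).\]
Here the $a$-th argument has $\ord_a=1-2e_a$, so this term is non-zero. The matrix of these values is thus triangular with non-zero diagonal.
\end{proof}

For a symmetric $d$-form $B$ with $d\geq1$ let $G\cdot B$ be the $(d-1)$-form $B(G,\ldots)$. For a $0$-form, that is a scalar, put $G\cdot B:=0$. These operations commute. A \emph{contraction} of $B$ is a form $G_1\cdots G_q\cdot B$ with $q\geq0$. Let $\Con(B)$ be the span of all contractions of $B$ in the direct sum of the spaces of $d'$-forms, $d'\geq0$.

\begin{lemma}\label{lorder}
Let $M,h\geq1$, $J\geq N+1$ and $d\geq hMN$. Let $B$ be a non-zero symmetric $d$-form killed by $\PP_J$, with $\dim\Con(B)\leq2^h$. Then $B$ has a contraction $P$ for which the forms $\xi^\alpha P$, $\alpha\in\{0,\ldots,M\}^N$, are linearly independent over $\kk$.
\end{lemma}

\begin{proof}
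We modify a pair $(P,e)$, where $P$ is a non-zero contraction of $B$ killed by $F_1^{e_1}+\ldots+F_N^{e_N}$. We start with $P=B$ and $e=0$. Given $(P,e)$, choose $G_a\in F_a^{e_a+1}\setminus F_a^{e_a}$ for each $a$. We stop if
\begin{equation}\label{estop}
\mbox{contracting $P$ with each $G_a$ exactly $M$ times gives a non-zero form.}
\end{equation}
Otherwise take a shortest list $V_1,\ldots,V_q$ of elements of $\{G_1,\ldots,G_N\}$, with repetitions allowed, such that $V_1\cdots V_q\cdot P=0$. Then $q\leq MN$.

If $q=1$, then some $G_a$ kills $P$, and we increase $e_a$ by $1$. If $q\geq2$, put $P':=V_3\cdots V_q\cdot P$. The forms $V_1\cdot P'$ and $V_2\cdot P'$ are non-zero. Contraction with $V_2$ maps $\Con(P')$ onto $\Con(V_2\cdot P')$, and its kernel contains $\Con(V_1\cdot P')$. So, after exchanging $V_1$ and $V_2$ if necessary,
\[\dim\Con(V_1\cdot P')\leq\tfrac12\dim\Con(P).\]
We replace $P$ by $V_1\cdot P'$ and increase $e_a$ by $1$, where $V_2=G_a$.

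There are at most $h$ steps with $q\geq2$, and each removes fewer than $MN$ arguments. So $P$ always has at least one argument. If the process never stopped, $P$ would eventually be constant while some $e_a$ tended to infinity. By Lemma \ref{lflow}(iv) this would force $P=0$. So we reach a pair satisfying \eqref{estop}.

Choose $H_a\in F_a^{e_a}$ with $H_a'(1/\gamma_i)=0$ for all $i\neq a$, and such that $H_a\notin F_a^{e_a-1}$ if $e_a\geq1$, while $H_a'(1/\gamma_a)\neq0$ if $e_a=0$. This is possible because $J\geq N+1$, so that the derivative of an element of $\PP_J$ can be prescribed at the $N$ points $1/\gamma_i$. By Lemma \ref{lflow}, $\xi_iH_a\in F_a^{e_a}$ for $i\neq a$, and $\xi_aH_a$ is a non-zero multiple of $G_a$ modulo $F_a^{e_a}$.

Let $\alpha,\beta\in\{0,\ldots,M\}^N$ with $\sum\alpha_a\leq\sum\beta_a$. Contract $\xi^\alpha P$ with $\beta_a$ copies of $H_a$ for every $a$. In a non-zero term of the Leibniz expansion each of these copies must receive a letter. So each receives exactly one, no letter is left over, and a copy of $H_a$ receives $\xi_a$. Thus the result is zero for $\alpha\neq\beta$. For $\alpha=\beta$ it is $\pm\prod_a\beta_a!$ times the contraction of $P$ with $\beta_a$ copies of $\xi_aH_a$ for every $a$, and this is non-zero by \eqref{estop}. Given a non-trivial relation $\sum c_\alpha\xi^\alpha P=0$, we get a contradiction by taking $\beta$ with $c_\beta\neq0$ and $\sum\beta_a$ maximal.
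\end{proof}

\section{Reconstruction theorems}\label{s6}

We can now prove the statement about polynomials on which the sampling sets rest.

\begin{theor}\label{tpoly}
Let $t\geq2$ and let $\Phi=\sum_\mu\varphi_\mu A^\mu$ be a non-zero complex polynomial with $\dim\Der(\Phi)\leq t$. Then $\varphi_\mu\neq0$ for some $t$-admissible partition $\mu$.
\end{theor}

\begin{proof}
We will define $L$ linear cost functions on partitions and show that a cheapest monomial for the last one is admissible. For $1\leq\ell\leq L$ put
\[\theta_\ell:=Q_{\ell-1}^{-1},\qquad\epsilon_\ell:=Q_{\ell-1}^{-2},\qquad\eta_\ell:=Q_{\ell-1}^{-3}\ \ (\ell\geq2),\qquad\eta_1:=0.\]
Then $\eta_1<\ldots<\eta_L$ and, by \eqref{epar},
\begin{equation}\label{eeps}
\epsilon_1+\ldots+\epsilon_{\ell-1}\leq2\epsilon_\ell/R^2,\qquad\epsilon_1+\ldots+\epsilon_\ell\leq2\epsilon_\ell<\theta_\ell.
\end{equation}
Say that an index $i$ has \emph{level} $\ell(i)=k$ if $2^{k-1}\leq i<2^k$. For $j<2^L$ put $\omega_j:=\eta_{\ell(1)}+\ldots+\eta_{\ell(j)}$.

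Fix $\ell\leq L$. Define
\[w_j:=\begin{cases}2\theta_\ell&\mbox{if }j<2^\ell,\\[2pt] 3\theta_\ell+\sum_{k\leq\ell,\ J_k\leq j}\epsilon_k&\mbox{if }j\geq2^\ell,\end{cases}\]
and
\[\cost_\ell(\mu):=\sum_{j<2^\ell}\omega_jm_j(\mu)+\sum_{j\geq2^\ell}w_jm_j(\mu).\]
Note that $2\theta_\ell\leq w_j<4\theta_\ell$ for all $j$, and that $\omega_j\leq R\eta_\ell<w_j$ for $j<2^\ell$. Let $\mu=\mu^{(\ell)}$ minimize $\cost_\ell$ among the partitions with $\varphi_\mu\neq0$. In Steps 1 to 3 we prove:
\begin{enumerate}
\item[(A)] for $1\leq k\leq\ell$, fewer than $N_k$ parts of $\mu$ lie in $[J_k,J_{k-1})$;
\item[(B)] fewer than $\Lambda J_\ell$ parts of $\mu$ lie in $[2^\ell,J_\ell)$.
\end{enumerate}

\medskip
\noindent\emph{Step 1: the cost as a valuation.}
Let $\kk:=\C(\gamma_i:1\leq i<2^\ell)$. Let $\K$ be obtained from $\kk$ by adjoining all rational powers of an indeterminate $z$. Let $v$ be the $z$-adic valuation and $\mathcal O$ its valuation ring, with residue field $\kk$. Put $\beta_i:=z^{\eta_{\ell(i)}}\gamma_i$ and define a point $a=(a_1,a_2,\ldots)$ by
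\[y:=x+\sum_ja_jx^{j+1}=\int_0^x\prod_{i<2^\ell}(1-\beta_ix)\,dx.\]
Then $a_j=0$ for $j\geq2^\ell$. For $j<2^\ell$ we have $v(a_j)=\omega_j$. If $j$ has level $k$, the leading coefficient of $a_j$ is a non-zero constant, times the product of all $\gamma_i$ of level less than $k$, times the elementary symmetric polynomial of degree $j-2^{k-1}+1$ in the $\gamma_i$ of level $k$. These leading coefficients are algebraically independent over $\C$.

Give a term $c\prod_js_j^{e_j}$ of a polynomial over $\K$ the \emph{value} $v(c)+\sum_jw_je_j$. Consider
\[\Phi(u(a+s))=\sum_\nu\varphi_\nu\prod_j(a_j+s_j)^{m_j(\nu)}.\]
The summand of $\nu$ has the unique term of least value
\[\varphi_\nu\prod_{j<2^\ell}a_j^{m_j(\nu)}\prod_{j\geq2^\ell}s_j^{m_j(\nu)},\]
and this value is $\cost_\ell(\nu)$. By algebraic independence, the leading coefficients of such terms cannot cancel. So the least value of a term of $\Phi(u(a+s))$ is $\cost_\ell(\mu)$, and it is attained at the monomial $\prod_{j\geq2^\ell}s_j^{m_j(\mu)}$.

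The Jacobian matrix $\mathbf J$ of $u(A)$ at $a$ is unitriangular with entries in $\mathcal O$. Hence $u(a+s)=u(a)+\mathbf J\tilde s$, where $\tilde s_j$ equals $s_j$ plus terms of degree at least $2$ with coefficients in $\mathcal O$. These further terms have value at least $4\theta_\ell>w_j$. It follows that $\Phi(u(a)+\mathbf Js)$ has the same least value as $\Phi(u(a+s))$, attained at the same monomials.

For $G\in x^2\K[[x]]=y^2\K[[y]]$ write $dG/dy=\sum_kg_ky^k$ and put $\partial_G:=\sum_kg_k\,\partial/\partial u_k$. By Lemma \ref{ljac}, $\partial_{x^{j+1}}$ is $j+1$ times the derivative along the $j$-th column of $\mathbf J$. So Taylor's formula gives
\begin{equation}\label{eval}
v\big((\partial_{x^{i_1+1}}\cdots\partial_{x^{i_q+1}}\Phi)(u(a))\big)+w_{i_1}+\ldots+w_{i_q}\geq\cost_\ell(\mu)
\end{equation}
for all $i_1,\ldots,i_q\geq1$, with equality when $i_1,\ldots,i_q$ is the list of all parts $\geq2^\ell$ of $\mu$. In particular, by \eqref{edeg}, there are fewer than $t$ such parts.

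\medskip
\noindent\emph{Step 2: reduction to the residue field.}
Let $k\leq\ell$ and $J\geq N_k+1$. Let $j_1,\ldots,j_d$ be some of the parts $\geq2^\ell$ of $\mu$. Assume that
\begin{equation}\label{egap}
\sum_{b=1}^d(w_{j_b}-w_{i_b})>\eta_k\sum_{b=1}^d(j_b+1)\qquad\mbox{whenever }\min_bi_b<J.
\end{equation}
We claim that there are derivations as in \eqref{exi}, with $N=N_k$, and a non-zero symmetric $d$-form $\bar B$ over $\kk$, killed by $\PP_J$, with the following property.
\begin{quote}
($*$) For each $d'$, the $d'$-forms obtained by applying words to contractions of $\bar B$ span a space of dimension at most $t$.
\end{quote}

Let $\Psi$ be obtained from $\Phi$ by applying $\partial_{x^{j+1}}$ for each of the remaining parts $j\geq2^\ell$ of $\mu$. Define a symmetric form over $\K$ by
\[B(G_1,\ldots,G_d):=z^\rho\,(\partial_{G_1}\cdots\partial_{G_d}\Psi)(u(a)),\]
where $\rho$ is chosen so that $B(x^{j_1+1},\ldots,x^{j_d+1})$ has valuation $0$. Put $X:=z^{\eta_k}x$. By \eqref{eval},
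\[v\big(B(X^{i_1+1},\ldots,X^{i_d+1})\big)\geq\sum_b(w_{j_b}-w_{i_b}).\]
Only finitely many of these values of $B$ are non-zero. Let $v_0$ be the least of their valuations. Then $v_0\leq\eta_k\sum_b(j_b+1)$. The form $z^{-v_0}B$ takes values in $\mathcal O$ on $X^2\mathcal O[[X]]$. Its reduction $\bar B$ is non-zero, and by \eqref{egap} it is killed by $\PP_J$.

For an index $b$ of level $k$ let $\delta_b$ be the derivation of $\K(x)$ which is zero on $\C$ and on the powers of $z$, and is given by
\[\delta_bx=\frac{x^2}{1-\beta_bx},\qquad\delta_b\beta_i=\frac{\beta_i}{\beta_b-\beta_i}\ \ (i\neq b),\qquad\delta_b\beta_b=2-\sum_{i\neq b}\frac{\beta_i}{\beta_b-\beta_i}.\]
Here $i$ runs over all indices below $2^\ell$. The computation in Lemma \ref{lflow}(i), with $m=0$, shows that $\delta_by=0$. Put $\xi_b:=z^{\eta_k}\delta_b$. Then
\[\xi_bX=\frac{X^2}{1-\gamma_bX},\qquad\xi_b\gamma_i=\frac{z^{\eta_k}\gamma_i}{\beta_b-\beta_i}\ \ (i\neq b),\qquad\xi_b\gamma_b=\delta_b\beta_b.\]
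Since $v(\beta_b-\beta_i)=\min(\eta_k,\eta_{\ell(i)})$, all $\xi_b\gamma_i$ lie in $\mathcal O$. So $\xi_b$ preserves $\mathcal O$, its maximal ideal and $X^2\mathcal O[[X]]$, and it can be reduced. The reduction of $\beta_i/(\beta_b-\beta_i)$ is $-1$, $\gamma_i/(\gamma_b-\gamma_i)$ or $0$, according as the level of $i$ is less than, equal to or greater than $k$. Hence the reduced derivations satisfy \eqref{exi} for the $N_k$ indeterminates of level $k$, with $m=N_k-1$.

It remains to prove ($*$). For $\Theta\in\Der(\Phi)$ consider the form
\[(G_1,\ldots,G_{d'})\mapsto(\partial_{G_1}\cdots\partial_{G_{d'}}\Theta)(0).\]
It takes complex values on powers of $y$. As $\xi_by=0$, it is annihilated by every $\xi_b$. So the $\K$-span $\mathcal U$ of these forms is stable under all $\xi_b$, and $\dim_\K\mathcal U\leq t$. The space $\K\otimes\Der(\Phi)$ is closed under derivatives and, by Taylor's formula, under translation by $u(a)$. So $\mathcal U$ contains every contraction of $B$ with $d'$ arguments. The forms in ($*$) are therefore reductions of elements of $\mathcal U$. Any $t+1$ of these elements satisfy a linear relation over $\K$. We scale it so that the least valuation of a coefficient is $0$ and reduce it. This proves ($*$).

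\medskip
\noindent\emph{Step 3: proof of (A) and (B).}
Suppose that $\mu$ has $d=N_k$ parts $j_1,\ldots,j_d$ in $[J_k,J_{k-1})$. Take $J=J_k$, so that $J\geq2M_kN_k+1$. If $i_b<J_k$ then $w_{j_b}-w_{i_b}\geq\epsilon_k$. For any $i_b$ we have $w_{j_b}-w_{i_b}\geq-2\epsilon_k/R^2$ by \eqref{eeps}. As $d<R/2$, the left-hand side of \eqref{egap} is at least $3\epsilon_k/4$. The right-hand side is $0$ for $k=1$. For $k\geq2$ it is at most
\[\eta_kN_kJ_{k-1}\leq\eta_kQ_{k-1}/2=\epsilon_k/2.\]
So Step 2 applies. Lemma \ref{lparts} gives $(M_k+1)^{N_k}>t$ linearly independent forms, contradicting ($*$). This proves (A).

Suppose that $\mu$ has $d=\Lambda J_\ell$ parts $j_1,\ldots,j_d$ in $[2^\ell,J_\ell)$. Note that $d\leq Q_\ell/4$. Take $k=\ell$ and $J=2^\ell\geq N_\ell+1$. If $i_b<2^\ell$ then $w_{j_b}-w_{i_b}\geq\theta_\ell$. For any $i_b$ we have $w_{j_b}-w_{i_b}\geq-2\epsilon_\ell$. So the left-hand side of \eqref{egap} is at least $\theta_\ell-Q_\ell\epsilon_\ell/2\geq7\theta_\ell/8$. The right-hand side is at most $\eta_\ell Q_\ell^2\leq\theta_\ell/16$. Again Step 2 applies. By Step 1 we have $d<t$, so ($*$) gives
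\[\dim\Con(\bar B)\leq(d+1)t\leq2^{2\Lambda}.\]
Also $d\geq2\Lambda M_\ell N_\ell$. Now Lemma \ref{lorder} gives $(M_\ell+1)^{N_\ell}>t$ linearly independent forms, contradicting ($*$). This proves (B).

\medskip
\noindent\emph{Step 4: the small parts.}
By (A) and (B), the number of parts $\geq2^\ell$ of $\mu^{(\ell)}$ is at most $\Lambda J_\ell+R\leq Q_\ell/2$. For $\ell<L$, each of them contributes less than $4\theta_{\ell+1}=4/Q_\ell$ to $\cost_{\ell+1}$. Therefore
\begin{align*}
\sum_{j<2^{\ell+1}}\omega_jm_j(\mu^{(\ell+1)})&\leq\cost_{\ell+1}(\mu^{(\ell+1)})\leq\cost_{\ell+1}(\mu^{(\ell)})\\
&\leq\sum_{j<2^\ell}\omega_jm_j(\mu^{(\ell)})+2.
\end{align*}
Since $\omega_1=0$, we obtain $\sum_{j<2^L}\omega_jm_j(\mu^{(L)})\leq2L$. If $j$ has level $\ell$ with $2\leq\ell\leq L$, then $\omega_j\geq\eta_\ell$, and so
\[m_j(\mu^{(L)})\leq2LQ_{\ell-1}^3\leq Q_{\ell-1}^4.\]
Thus $\mu^{(L)}$ satisfies condition (a) of Definition \ref{dset}. Conditions (b) and (c) follow from (B) and (A) with $\ell=L$.
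\end{proof}

\begin{theor}\label{tmain}
Let $n\geq2$ and $t\geq1$. Any two $t$-sparse class functions on $S_n$ which agree on $\Gamma(n,2t)$ are equal. This set consists of at most $n^{1/3}(2t)^{c\log\log(4t)}$ classes, where $c$ is an absolute constant.
\end{theor}

\begin{proof}
The difference $f$ of the two functions is $2t$-sparse. Assume that $f\neq0$. By Lemma \ref{lphi} and Theorem \ref{tpoly}, both applied with $2t$, the polynomial $\Phi_f$ contains a monomial $A^\mu$ such that $\mu$ is $2t$-admissible and $|\mu|\leq72\lceil n^{1/3}\rceil(2t-1)$. Its coefficient is $\sum_{\sigma\in C_\mu}f(\sigma)$. So $C_\mu$ is non-empty, it belongs to $\Gamma(n,2t)$, and $f$ does not vanish on it. This is a contradiction. The bound on the size is Theorem \ref{tsize}.
\end{proof}

In particular, two complex representations of $S_n$, each with at most $t$ non-isomorphic irreducible constituents, are isomorphic as soon as their characters agree on $\Gamma(n,2t)$. For $t=1$ a simpler set is enough.

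\begin{theor}\label{tinv}
Any two $1$-sparse class functions on $S_n$ are equal if they agree on all products of $k$ disjoint transpositions with $0\leq k\leq72\lceil n^{1/3}\rceil$. In particular these classes distinguish the irreducible characters.
\end{theor}

\begin{proof}
Let $f\neq0$ be $2$-sparse, and let $K$ be as in Lemma \ref{lphi}, so that $K\leq72\lceil n^{1/3}\rceil$. If $K=0$ then $f(1)\neq0$. Otherwise $\Phi_f$ is homogeneous of weight $K$ and has degree $1$ by \eqref{edeg}. So it is a non-zero multiple of $u_K$. The coefficient of $A_1^K$ in $u_K$ is the value of $u_K$ for $y=T(x)=x+x^2$. By Lagrange inversion this value is
\[[y^K]\ln(1+x)=\frac{(-1)^{K-1}}{K}\binom{2K-1}{K}\neq0.\]
Hence $f$ is non-zero on the products of $K$ disjoint transpositions.
\end{proof}

\section{Remarks on the extension to other groups}\label{s7}

Theorem \ref{tmain} does not extend to alternating groups. Let $\lambda$ be a self-conjugate partition of $n$. The restriction of $\chi^\lambda$ to $\mathrm{Alt}(n)$ is the sum of two distinct irreducible characters. They differ only on permutations whose cycle lengths are the diagonal hook lengths of $\lambda$ (see Section 2.5 of \cite{jk}). Different $\lambda$ give different cycle types, and there are $\exp(\Omega(\sqrt n))$ self-conjugate partitions of $n$. So this many classes are needed even for $t=1$.

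There are also groups for which the size is forced to have an exponent growing with $\log t$. For $I\subseteq\{1,\ldots,r\}$ consider on $S_3^r$ the class function
\[(\sigma_1,\ldots,\sigma_r)\mapsto\prod_{i\in I}(1-\mathrm{sgn}(\sigma_i))\prod_{i\notin I}\chi^{(2,1)}(\sigma_i).\]
It is a combination of $2^{|I|}$ irreducible characters. It is non-zero exactly when $I$ is the set of those $i$ for which $\sigma_i$ is a transposition. These supports are disjoint, so a universal sampling set for $t$-sparse class functions on $S_3^r$ has at least $\binom{r}{\lfloor\log(2t)\rfloor}$ elements.

\section{Further remarks}\label{s8}

The bound $n^{O(\log t)}$ quoted in the introduction follows from Lemma \ref{lphi} by an argument which is standard in polynomial identity testing (see \cite{fgs}). Let $f\neq0$ be $t$-sparse. The homogeneous part of lowest degree of $\Phi_f$ is the same in the coordinates $u$ and $A$, and its derivatives span a space of dimension at most $t$. Every divisor of its leading monomial is the leading monomial of a derivative. So $f$ is non-zero on a class $C_\mu$ with $\prod_j(m_j(\mu)+1)\leq t$. There are at most $t\,n^{\log t}$ such classes. This argument uses only the linear part of the change of coordinates. Theorem \ref{tpoly} would be false with $u$ in place of $A$, as a product of $\lfloor\log t\rfloor$ arbitrary distinct variables shows.

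An exponent of order $\log\log t$ also occurs in the hitting sets of Forbes, Saptharishi and Shpilka \cite{fss}. There a polynomial may be evaluated at arbitrary points. Here one sample gives only one coefficient, so their construction does not apply.

Every universal sampling set for $t$-sparse class functions has at least $2t$ elements, provided that $S_n$ has at least $2t$ classes. We do not know whether a size polynomial in $n$ and $t$ can be achieved, nor whether the exponent $1/3$ can be lowered.

By Theorem \ref{tmain}, a $t$-sparse class function can be reconstructed by trying all sets of $t$ irreducible characters and solving a linear system for each. It remains open whether this can be done in time polynomial in $n$ and the number of samples, and with an error bound for noisy data of the kind proved in \cite{mo} for finite vector spaces.

\end{document}
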